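# The Price of Placing the Prior on the Parameter Space in Nonparametric Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao (2000) showed that in the white noise model no Gaussian prior supported on the Sobolev space of smoothness $q$ has a Bayes estimator with the minimax rate $n^{-2q/(2q+1)}$, while certain compound priors do. We give sharp forms of both statements.

Normality is not the cause of the failure, which extends to all log-concave priors and to all priors with independent coefficients in any orthonormal basis. For Gaussian, log-concave and independent priors we determine exactly which rates $(L_n/n)^{2q/(2q+1)}$, with $L_n$ nondecreasing, can be attained. With independent coordinates the best asymptotic risk bound on the ball of squared radius $B$ is $\{(2q+1)B\}^{1/(2q+1)}(2n^{-1}\log\log n)^{2q/(2q+1)}$, including the constant.

We then give a necessary and sufficient condition on the mixing weights of a compound prior. We also show that a prior with independent blocks can attain the minimax rate if and only if the block containing coordinate $i$ has length at least of order $\log\log i$.

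*Key words and phrases.* White noise, Bayes, minimax, log-concave priors, independent priors, sieve priors.

## 1. Introduction

This paper asks what it costs to put the prior on the space in which the unknown function is assumed to lie. The setting is the white noise model with integrated squared error loss. The parameter space is a Sobolev space $E_q$ of known smoothness $q$, on whose balls the minimax rate is $n^{-2q/(2q+1)}$. Priors do not depend on the sample size $n$.

Zhao (2000) proved two complementary theorems about priors supported on $E_q$. By her Theorem 5.2, if the prior is Gaussian then the ratio of the maximal risk of its Bayes estimator to the minimax risk is unbounded. By her Theorem 6.1, the ratio is bounded for a Gaussian series truncated at a random index $K$ with $P(K=k)\ge A_1e^{-Ak}$. These theorems do not say how large the loss is, whether it is due to normality, or how much hierarchical structure is needed to remove it. We answer all three questions.

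Let $L_n\ge1$ be nondecreasing. Say that a prior has *price at most $L$* if its Bayes estimator has maximal risk $O((L_n/n)^{2q/(2q+1)})$ on every ball of $E_q$. Thus $L_n$ is the factor by which the sample size is effectively reduced. Theorems 3.1, 4.1 and 5.2 give the following.

| Class of priors supported on $E_q$ | Some member has price at most $L$ if and only if |
|---|---|
| Gaussian | $\sum_n 1/(nL_n)<\infty$ |
| Log-concave, with arbitrary dependence | $\sum_n 1/(nL_n^2)<\infty$ |
| Independent coefficients, with arbitrary laws, in any orthonormal basis | $\liminf_n L_n/\log\log n>0$ |

In particular, none of these classes contains a prior with the minimax rate. For independent coordinates our main result, Theorem 5.2, also gives the exact constant and a prior that attains it.

Dependence is therefore necessary, but very little is needed. Theorem 6.2 shows that independent blocks of length of order $\log\log i$ suffice and that shorter blocks do not. Theorem 6.1 shows that Zhao's compound prior has the minimax rate if and only if $P(K\ge k)\ge e^{-Ak}$ for some $A$ and all $k$. It also gives the price of lighter tails.

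Most later work on compound priors concerns posterior contraction and adaptation to unknown $q$. See Shen and Wasserman (2001), Arbel, Gayraud and Rousseau (2013), Hoffmann, Rousseau and Schmidt-Hieber (2015) and Yano and Komaki (2016). Gao and Zhou (2016) obtain the exact rate adaptively, using independent blocks of geometrically growing length. We do not consider adaptation.

Castillo (2008) gave lower bounds on contraction rates for Gaussian priors. Independent non-Gaussian coefficients are treated by Agapiou, Dashti and Helin (2021), Agapiou and Castillo (2024) and Agapiou, Castillo and Egels (2026). The last paper includes a lower bound for $p$-exponential coefficients with power scaling. Those results concern specified families of coefficient laws. Our lower bounds hold over entire classes, subject to the support constraint.

The work closest to Sections 5 and 6 is Cai (2008). He showed that coordinatewise rules cannot be rate adaptive, related this to superefficiency, and found both the cost of adaptation and the amount of pooling that removes it. The qualitative failure of independent priors is akin to that phenomenon. To our knowledge the criteria in the table, the constant and the $\log\log$ block length are new.

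Section 2 fixes the notation. Sections 3, 4 and 5 treat conjugate, log-concave and independent priors, and Section 6 treats compound priors. Four technical lemmas are proved in the Appendix.

## 2. White noise model

After expansion in an orthonormal basis we observe $Y=(y_1,y_2,\dots)$ with
$$y_i=\theta_i+n^{-1/2}z_i,\qquad z_i\overset{iid}{\sim}N(0,1),\qquad\theta\in\ell_2 .$$
The model has the same form in every orthonormal basis of $\ell_2$. The standard basis is denoted by $(e_i)$. Fix $q>1/2$ and put
$$\beta=2q+1,\qquad \alpha=2q/\beta,\qquad \|\theta\|_q^2=\sum_i i^{2q}\theta_i^2,$$
$$E_q=\{\theta:\|\theta\|_q<\infty\},\qquad E_q(B)=\{\theta:\|\theta\|_q^2\le B\}.$$

We write $\vartheta$ for a draw from the prior $\Pi$, and call $\Pi$ *supported on $E_q$* if $\Pi(E_q)=1$. For log-concave priors, and for priors with independent coordinates or independent finite blocks, this is the same as $\Pi(E_q)>0$, by the zero–one laws of Borell (1974) and Kolmogorov.

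The Bayes estimator $\hat\theta$ is the posterior mean. Its risk is $R(\hat\theta,\theta)=E_\theta\|\hat\theta-\theta\|^2$, taken to be infinite if the posterior mean does not exist in $\ell_2$. Define
$$R_n=R_n(\Pi,B)=\sup_{\theta\in E_q(B)}R(\hat\theta,\theta),\qquad \rho_n=nR_n^{1/\alpha},$$
so that $R_n=(\rho_n/n)^\alpha$. The letters $c,C$ denote positive constants that may depend on $q$, $B$ and the prior, and may change from line to line. The minimax lower bound [Pinsker (1980)] gives
$$R_n\ge cn^{-\alpha},\qquad\text{that is,}\qquad\rho_n\ge c,\qquad n\ge1. \tag{2.1}$$

**Definition 2.1.** Throughout, $L=(L_n)$ is a nondecreasing sequence with $L_n\ge1$. A prior has *price at most $L$* if $\rho_n=O(L_n)$ for every $B<\infty$. It *attains the minimax rate* if this holds with $L\equiv1$.

**Definition 2.2.** A nonnegative sequence $(x_n)$ is *dyadically summable* if $\sum_j\max_{2^j\le n<2^{j+1}}x_n<\infty$.

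A dyadically summable sequence satisfies $x_n\to0$ and $\sum x_n/n<\infty$. Outside Lemma A1, the letter $N$ denotes a power of two.

**Lemma 2.1.** *Let $p>0$, and let $s_N>0$ with $\sum_Ns_N<\infty$. Suppose that, for some $c_0>0$ and some power of two $N_0$,*
$$R_n\ge c_0N^{-2q}\quad\text{whenever } N\ge N_0\text{ and } n\le c_0N^\beta s_N^{-1/p}.$$
*Then $(\rho_n^{-p})$ is dyadically summable.*

**Proof.** Let $n_j$ minimize $\rho_n$ over $2^j\le n<2^{j+1}$. The indices $j$ with $R_{n_j}\ge c_0N_0^{-2q}$ have $\rho_{n_j}\ge c2^j$ and contribute a finite sum.

For any other $j$, let $N_j\ge N_0$ be the largest $N$ with $R_{n_j}<c_0N^{-2q}$. Maximality gives $\rho_{n_j}\ge cn_jN_j^{-\beta}$, and the hypothesis gives $n_j>c_0N_j^\beta s_{N_j}^{-1/p}$. Summing a geometric series,
$$\sum_{j:N_j=N}\rho_{n_j}^{-p}\le C\sum_{j:N_j=N}(N^\beta/n_j)^p\le Cs_N .$$
Now sum over $N$. □

Let $P_\theta$ be the law of $Y$ and $P_\Pi=\int P_\vartheta\,\Pi(d\vartheta)$. At $Y=\theta+n^{-1/2}z$, the densities $dP_\vartheta/dP_\theta$ and $dP_\Pi/dP_\theta$ equal
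$$\Lambda_\vartheta(\theta,z)=\exp\Big\{\sqrt n\langle\vartheta-\theta,z\rangle-\frac n2\|\vartheta-\theta\|^2\Big\},\qquad \Lambda(\theta,z)=\int\Lambda_\vartheta(\theta,z)\,\Pi(d\vartheta).$$
We shall use the Kullback–Leibler divergence
$$F_n(\theta)=\mathrm{KL}(P_\theta\,\|\,P_\Pi)=-E\log\Lambda(\theta,z).$$

## 3. Conjugate priors

A prior is *log-concave* if $(\vartheta_1,\dots,\vartheta_k)$ has a log-concave law for every $k$. Gaussian priors are examples. If such a prior is supported on $E_q$, then $E\|\vartheta\|_q^2<\infty$, because almost surely finite seminorms have exponential tails [Borell (1974)]. Therefore the numbers
$$s_N=N^{-1}+\sum_{N<i\le2N}i^{2q}E\vartheta_i^2\qquad\text{satisfy}\qquad\sum_Ns_N<\infty. \tag{3.1}$$

**Theorem 3.1.** (i) *If $\Pi$ is Gaussian and supported on $E_q$, then $(1/\rho_n)$ is dyadically summable for every $B>0$.*

(ii) *There is a Gaussian prior supported on $E_q$ with price at most $L$ if and only if $\sum1/(nL_n)<\infty$.*

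**Proof.** (i) We start from the bias bound used by Zhao (2000). If $\Pi$ has mean $m$ and covariance $\Sigma$, the bias of $\hat\theta$ is $(I+n\Sigma)^{-1}(m-\theta)$. Taking the worse of $\theta=\pm\sqrt B\,i^{-q}e_i$ and using Jensen's inequality,
$$R_n\ge Bi^{-2q}\langle e_i,(I+n\Sigma)^{-1}e_i\rangle^2\ge Bi^{-2q}(1+n\Sigma_{ii})^{-2}.$$
Some $i\in(N,2N]$ has $\Sigma_{ii}\le s_NN^{-\beta}$. Hence $R_n\ge B(2N)^{-2q}/4$ whenever $n\le N^\beta/s_N$. Apply Lemma 2.1 with $p=1$.

(ii) Necessity follows from (i). For sufficiency take independent $\vartheta_i\sim N(0,v_i)$ with $v_i=i^{-\beta}/L_i$. Then $E\|\vartheta\|_q^2=\sum1/(iL_i)<\infty$.

The variance part of the risk is at most $\sum\min(n^{-1},i^{-\beta})=O(n^{-\alpha})$. Put $\nu=(n/L_n)^{1/\beta}\le n$. For $i\le\nu$ we have $nv_i\ge(\nu/i)^\beta$, so $(1+nv_i)^{-2}\le(i/\nu)^{2q}$. The last inequality is trivial for $i>\nu$. Thus the squared bias on $E_q(B)$ is at most $B\nu^{-2q}=B(L_n/n)^\alpha$. □

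Part (i) shows that the upper limit in Zhao's Theorem 5.2 is a limit. By part (ii), a price of order $(\log n)^{1+\varepsilon}$ is possible and one of order $\log n$ is not.

## 4. Log-concave priors

The Bayes estimator is now nonlinear. The following lemma takes the place of the bias formula.

**Lemma 4.1.** *Let $\Pi$ be log-concave and supported on $E_q$, with mean $m$. For every finitely supported $h$,*
$$F_n(m+h)\le n\|h\|\,R(\hat\theta,m+h)^{1/2}+Cn^{1/\beta}.$$

**Proof.** Let $\Lambda^k$ and $F^k_n$ be the analogues of $\Lambda$ and $F_n$ for the first $k$ coordinates, and let $\hat\theta^k=E(\vartheta\mid y_1,\dots,y_k)$. The marginal density $p_k$ of $(y_1,\dots,y_k)$ is log-concave [Prékopa (1973)], and $\partial_i\log p_k=n(\hat\theta_i^k-y_i)$. Moreover, $\Lambda^k(\theta,z)$ is $p_k(\theta+n^{-1/2}z)$ times a factor free of $\theta$. So, for $k$ beyond the support of $h$ and $Y=m+h+n^{-1/2}z$,
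$$\log\Lambda^k(m,z)-\log\Lambda^k(m+h,z)\le n\langle h,Y-\hat\theta^k(Y)\rangle .$$

By martingale convergence and the equivalence of $P_{m+h}$ and $P_\Pi$, we may let $k\to\infty$ almost surely. The limiting logarithms are integrable, since $E\Lambda=1$ and $F_n(\theta)\le\frac n2E\|\vartheta-\theta\|^2<\infty$. Taking expectations,
$$F_n(m+h)-F_n(m)\le n\|h\|R(\hat\theta,m+h)^{1/2}.$$

It remains to bound $F_n(m)=\lim_kF_n^k(m)$. Since $F_n^k$ is convex, $F_n^k(m)\le\int F^k_n\,d\Pi$. This integral is the mutual information between $\vartheta$ and $(y_1,\dots,y_k)$, so it is at most $\frac12\sum_i\log(1+nE\vartheta_i^2)$. With $\nu=n^{1/\beta}$, the inequality $1+ab\le\max(1,a)(1+b)$ gives
$$\log(1+nE\vartheta_i^2)\le2q\log^+(\nu/i)+\nu\, i^{2q}E\vartheta_i^2 .$$
Hence $F_n(m)\le(q+\frac12E\|\vartheta\|_q^2)\,\nu$. □

**Theorem 4.1.** (i) *Let $\Pi$ be log-concave and supported on $E_q$, with mean $m$. Then $(1/\rho_n^2)$ is dyadically summable for every $B>\|m\|_q^2$.*

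(ii) *There is a log-concave prior supported on $E_q$ with price at most $L$ if and only if $\sum1/(nL_n^2)<\infty$.*

**Proof.** (i) With $s_N$ as in (3.1), put
$$\sigma=N^{-q}s_N^{1/2},\qquad r=(\sqrt B-\|m\|_q)(2N)^{-q}.$$
For large $N$ we have $\sigma\le r/40$. The vector $(\vartheta_i)_{N<i\le2N}$ is log-concave, and its expected squared norm is at most $\sigma^2$. By Lemma A1 (Appendix) there is a unit vector $u$, supported on these coordinates, with
$$\log Ee^{t\langle u,\vartheta\rangle}\le9\sigma t,\qquad0\le t\le N/(13\sigma).$$

Let $\theta=m+ru$. Then $\theta\in E_q(B)$ and $\langle u,\theta\rangle\ge r-\sigma$. If $n\le c_0N^\beta s_N^{-1/2}$ with $c_0$ small, then $t=nr/2$ lies in the permitted range. The variational inequality $\mathrm{KL}(P\|Q)\ge E_Pf-\log E_Qe^f$, with $f=t\langle u,Y\rangle$, gives
$$F_n(\theta)\ge t(r-10\sigma)-\frac{t^2}{2n}\ge\frac{nr^2}4 .$$
By Lemma 4.1 and (2.1), $r^2/4\le rR_n^{1/2}+CR_n$. Thus $R_n\ge cr^2$, and Lemma 2.1 applies with $p=2$.

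(ii) Necessity follows from (i). For sufficiency take independent Laplace coordinates, with densities proportional to $e^{-|x|/\sigma_i}$ and $\sigma_i=i^{-\beta/2}/L_i$. Then $E\|\vartheta\|_q^2=2\sum1/(iL_i^2)<\infty$.

Here $\hat\theta_i=\psi_i(y_i)$, where $\psi_i(y)=y+n^{-1}(\log p_i)'(y)$ and $p_i$ is the marginal density of $y_i$. Put $\nu=(n/L_n)^{1/\beta}$. Since $|(\log p_i)'|\le1/\sigma_i$, for $i\le\nu$ we get
$$E(\hat\theta_i-\theta_i)^2\le2/n+2/(n\sigma_i)^2\le4\nu^{-\beta}.$$

The function $\psi_i$ is odd and nondecreasing, and $\psi_i'\le1$ because $p_i$ is log-concave. So, with $\varepsilon_i=n^{-1/2}z_i$, we have $|\hat\theta_i-\theta_i|\le|\theta_i|+|\psi_i(\varepsilon_i)|$. As $|\vartheta_i+\varepsilon_i|$ is stochastically larger than $|\varepsilon_i|$,
$$E\psi_i(\varepsilon_i)^2\le E\psi_i(\vartheta_i+\varepsilon_i)^2\le E\vartheta_i^2\le2i^{-\beta}.$$
The total risk on $E_q(B)$ is therefore at most $4\nu^{-2q}+\sum_{i>\nu}(2\theta_i^2+4i^{-\beta})\le C\nu^{-2q}$. □

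## 5. Independent priors

In this section $(u_j)$ is an arbitrary orthonormal basis of $\ell_2$, and the coefficients $\xi_j=\langle\vartheta,u_j\rangle$ are independent under $\Pi$. We call such a prior *independent*. No densities or moments are assumed.

Let $\mathcal I$ be the class of independent priors supported on $E_q$ for which either $(u_j)$ is the standard basis or every $\xi_j$ has zero as a median. Put
$$\kappa(B)=2(\beta B)^{1/(2q)}.$$

**Theorem 5.1.** *Let $\Pi$ be independent and supported on $E_q$. There is a $\theta^*\in E_q$, with $\theta^*=0$ if $\Pi\in\mathcal I$, such that the following holds. If $\sqrt B>\|\theta^*\|_q$ and $B'=(\sqrt B-\|\theta^*\|_q)^2$, then*
$$\exp\{-(1+\varepsilon)\rho_n/\kappa(B')\}$$
*is dyadically summable for every $\varepsilon>0$.*

**Proof.** Take $\theta^*$ and $(s_N)$ from Lemma A2. Since $\theta^*+E_q(B')\subset E_q(B)$, a translation reduces the problem to $\theta^*=0$ and $B'=B$. Fix $\delta\in(0,1)$; constants may now depend on $\delta$. We may assume $R_n<\infty$.

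(i) *Choice of scale.* Define positive numbers $x,M,\lambda$, depending on $n$, by
$$x^2\{(1+\delta)M\}^\beta=\beta B,\qquad(1-\delta)^4Mx^2=R_n,\qquad\lambda=\sqrt n\,x. \tag{5.1}$$
Solving these equations,
$$\frac{\lambda^2}2=\Big\{\frac{1+\delta}{(1-\delta)^4}\Big\}^{1/\alpha}\frac{\rho_n}{\kappa(B)} .$$
As $\delta$ is arbitrary, it suffices to prove that $e^{-(1+\delta)\lambda^2/2}$ is dyadically summable. By (2.1), $\lambda\ge c$.

If $\delta M<5$, then $\lambda^2\ge cn$, and such $n$ contribute a finite sum. Otherwise let $N=N(n)$ be the largest power of two with $5N\le\delta M$. Then (5.1) gives
$$c\lambda^2\le n/N^\beta\le C\lambda^2. \tag{5.2}$$
By Lemma A2 there is a set $\mathcal E$ of at most $2N$ indices outside which
$$v_j:=E\min(1,n\xi_j^2)\le\max(1,n/N^\beta)\,s_N\le C\lambda^2s_N. \tag{5.3}$$

(ii) *A difficult parameter.* Since $2N+3\le\delta M$, Lemma A3 provides a vector $h$ whose coefficients $h_j=\langle h,u_j\rangle$ vanish on $\mathcal E$ and satisfy $|h_j|\le1$, and for which $\|h\|^2=M$ and $\pm xh\in E_q(B)$.

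By independence, the posterior mean of $\sqrt n\,\xi_j$ is a function $\psi_j$ of $\sqrt n\langle Y,u_j\rangle$ alone. Its derivative $\psi_j'$ is the posterior variance of $\sqrt n\,\xi_j$. Let $Z\sim N(0,1)$, and choose $z_0$ with $P(|Z|\le z_0)=1-\delta$.

Suppose that $\psi_j'\le\delta$ on $[-\lambda-z_0,\lambda+z_0]$ for every $j\notin\mathcal E$. For such $j$ and $\mu=\lambda h_j$,
$$\begin{aligned}
&\tfrac12E\big[\{\psi_j(Z+\mu)-\mu\}^2+\{\psi_j(Z-\mu)+\mu\}^2\big]\\
&\qquad\ge E\big[\mu-\tfrac12\{\psi_j(Z+\mu)-\psi_j(Z-\mu)\}\big]^2\ge(1-\delta)^3\mu^2 .
\end{aligned}$$
Summing over $j$, the average of the risks at $\pm xh$ is at least $(1-\delta)^3Mx^2>R_n$. This is impossible.

(iii) *Summation.* So for some $j\notin\mathcal E$ the posterior variance exceeds $\delta$ at some point of that interval. By Lemma A4, either $v_j>1/2$ or
$$\delta<2v_j\{3+2(\lambda+z_0)^2\}e^{(\lambda+z_0+1)^2/2}.$$
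In both cases (5.3) and (5.2) yield
$$e^{-(1+\delta)\lambda^2/2}\le Cs_N\lambda^{-2}\le Cs_NN^\beta/n,\qquad\text{with } n\ge cN^\beta .$$
Choose one $n$ from each dyadic interval. Those with a given value of $N(n)=N$ contribute at most $Cs_N$ in total, and $\sum s_N<\infty$. □

To match this bound we use a family of mixtures of conjugate priors, which will also serve in Section 6. Let $\tau_i^2=i^{-\beta}$ and let $S$ be a random set of positive integers. Given $S$, let the $\vartheta_i$ be independent, with
$$\vartheta_i\sim N(0,\tau_i^2)\ \text{ for } i\in S,\qquad\vartheta_i=0\ \text{ for } i\notin S. \tag{5.4}$$
The Bayes estimator is $\hat\theta_i=W_ib_iy_i$, where $b_i=n\tau_i^2/(1+n\tau_i^2)$ and $W_i=P(i\in S\mid Y)$. We have
$$|\hat\theta_i-\theta_i|\le|b_iy_i-\theta_i|+(1-W_i)|\theta_i|.$$
The risk calculation in Theorem 3.1(ii), with $L\equiv1$, shows that $(b_iy_i)$ has risk $O(n^{-\alpha})$ on $E_q(B)$. So, uniformly on $E_q(B)$,
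$$R(\hat\theta,\theta)^{1/2}\le Cn^{-\alpha/2}+\Big\{\sum_i\theta_i^2E_\theta(1-W_i)^2\Big\}^{1/2}. \tag{5.5}$$
We also record that
$$\sum_i\log(1+n\tau_i^2)\le n^{1/\beta}\int_0^\infty\log(1+t^{-\beta})\,dt=Cn^{1/\beta}. \tag{5.6}$$

Let $\Pi^*$ be the prior (5.4) in which the events $\{i\in S\}$ are independent, with probabilities
$$w_i=\frac1{\log(i+15)\{\log\log(i+15)\}^2}. \tag{5.7}$$
Since $E\|\vartheta\|_q^2=\sum w_i/i<\infty$, we have $\Pi^*\in\mathcal I$. We can now state the main result.

**Theorem 5.2.** (i) *For every $B>0$,*
$$\min_{\Pi\in\mathcal I}\ \limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{2q/(2q+1)}R_n(\Pi,B)=\{(2q+1)B\}^{1/(2q+1)} .$$
*The single prior $\Pi^*$ attains the minimum for all $B$.*

(ii) *There is an independent prior supported on $E_q$ with price at most $L$ if and only if $\liminf L_n/\log\log n>0$.*

**Proof.** Let $\Pi\in\mathcal I$. If $\limsup\rho_n/\log\log n<\kappa(B)$, then for small $\varepsilon$ and large $j$ we have $\exp\{-(1+\varepsilon)\rho_{2^j}/\kappa(B)\}\ge1/j$. This contradicts Theorem 5.1. Since $\kappa(B)^\alpha=2^\alpha(\beta B)^{1/\beta}$, the lower bound in (i) follows.

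If an independent prior supported on $E_q$ has price at most $L$, then Theorem 5.1 with a large $B$ gives $\sum_j\exp(-AL_{2^j})<\infty$ for some $A$. The terms are monotone, so they are $o(1/j)$. This proves necessity in (ii).

It remains to prove the upper bound in (i) for $\Pi^*$, which also gives sufficiency in (ii). Put
$$\lambda^2=2\log\log n,\qquad x^2=\lambda^2/n,\qquad\nu=(\beta B/x^2)^{1/\beta}.$$
We must show that $R_n\le(1+o(1))\nu x^2$. Note that $B\nu^{-2q}=\nu x^2/\beta$ and $n^{-\alpha}=o(\nu x^2)$. For $\theta\in E_q(B)$,
$$\begin{aligned}
\sum_i\min(\theta_i^2,x^2)&\le\sum_i\big[x^2\{1-(i/\nu)^{2q}\}_++(i/\nu)^{2q}\theta_i^2\big]\\
&\le\nu x^2(1-1/\beta)+B\nu^{-2q}=\nu x^2.
\end{aligned} \tag{5.8}$$

Let $X_i=\sqrt n\,y_i$. The posterior odds are
$$\frac{W_i}{1-W_i}=\frac{w_i}{1-w_i}(1+n\tau_i^2)^{-1/2}e^{b_iX_i^2/2}.$$
Hence $1-W_i\le e^{-b_i(X_i^2-t_i^2)/2}$, where $t_i>0$ is given by $b_it_i^2=2\log(1/w_i)+\log(1+n\tau_i^2)$. If $|X_i|=t_i+s$ with $s\ge0$, this bound is at most $e^{-b_is^2/2}$. Consequently $|X_i|(1-W_i)\le t_i+b_i^{-1/2}$ in all cases.

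Fix $H>1$. Uniformly in $i\le H\nu$ we have $n\tau_i^2\to\infty$, so that $b_i\to1$. Also $2\log(1/w_i)\le(1+o(1))\lambda^2$. For these $i$, therefore,
$$\sqrt n\,|\theta_i|(1-W_i)\le\min(\sqrt n\,|\theta_i|,\lambda)+\Delta_i,\qquad\Delta_i=o(\lambda)+2\{\log(1+n\tau_i^2)\}^{1/2}+|z_i|,$$
where the $o(\lambda)$ term is nonrandom and free of $i$ and $\theta$. By (5.6),
$$n^{-1}\sum_{i\le H\nu}E\Delta_i^2=o(\nu x^2)+O(n^{-\alpha})=o(\nu x^2).$$
Finally, $\sum_{i>H\nu}\theta_i^2\le H^{-2q}\nu x^2$. Now (5.5), (5.8) and Minkowski's inequality give
$$R_n^{1/2}\le\{1+H^{-q}+o(1)\}(\nu x^2)^{1/2}.$$
Let $H\to\infty$. □

**Remark.** For priors with median zero coefficients, part (i) says that no change of basis improves even the constant. Compare Donoho (1993), where unconditional bases are shown to be optimal for diagonal rules at the level of rates. For independent priors outside $\mathcal I$, and for log-concave priors with nonzero mean, our lower bounds concern sufficiently large balls only.

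## 6. Compound priors

The compound prior of Zhao (2000) is (5.4) with $S=\{1,\dots,K\}$, where $P(K=k)=a_k$ and $\sum a_k=1$. It is supported on $E_q$ whatever the weights are. We need a change of measure inequality of a familiar type; compare Zhang (2006).

**Lemma 6.1.** *Let $\Pi$ be a prior on $\ell_2$ with $F_n(\theta)<\infty$. For every integer $k\ge0$ and bounded measurable $g$,*
$$E_\theta\int\Big\{\frac n4\sum_{i\le k}(\vartheta_i-\theta_i)^2+g(\vartheta)\Big\}\Pi(d\vartheta\mid Y)\le F_n(\theta)+k+\log\int e^g\,d\Pi .$$

**Proof.** Let $f$ be the integrand, and let $\Lambda_\vartheta^{>k}$ be the factor of $\Lambda_\vartheta(\theta,z)$ belonging to the coordinates $i>k$. Jensen's inequality and the bound $\sqrt n\,az-na^2/2\le z^2-na^2/4$ give
$$\int f\,d\Pi(\cdot\mid Y)\le\log\int e^f\,d\Pi(\cdot\mid Y)\le-\log\Lambda(\theta,z)+\sum_{i\le k}z_i^2+\log\int e^g\Lambda_\vartheta^{>k}\,d\Pi .$$
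Take expectations, using Jensen's inequality and $E\Lambda_\vartheta^{>k}=1$ in the last term. □

**Theorem 6.1.** (i) *The prior (5.4) has price at most $L$ if, for some $A<\infty$,*
$$P(\{1,\dots,k\}\subset S)\ge e^{-AkL_k},\qquad k\ge1. \tag{6.1}$$

(ii) *Suppose $L_{n^2}=O(L_n)$. The compound prior with weights $(a_k)$ has price at most $L$ if and only if (6.1) holds. In particular, it attains the minimax rate if and only if*
$$\sum_{j\ge k}a_j\ge e^{-Ak}\quad\text{for some }A<\infty\text{ and all }k.$$

**Proof.** Given $S$, the divergence between $P_\theta$ and the marginal law of $Y$ is
$$\frac n2\sum_{i\notin S}\theta_i^2+\frac12\sum_{i\in S}\Big\{\log(1+n\tau_i^2)+\frac{1+n\theta_i^2}{1+n\tau_i^2}-1\Big\}.$$
We have $n/(1+n\tau_i^2)\le\min(n,i^\beta)\le n^{1/\beta}i^{2q}$. Together with (5.6), this bounds the second sum by $Cn^{1/\beta}$ on $E_q(B)$.

Let $\mathcal A$ be an event of positive probability determined by $S$. Since $P_\Pi\ge P(\mathcal A)P_{\Pi(\cdot\mid\mathcal A)}$, convexity of the divergence gives
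$$F_n(\theta)\le\log\frac1{P(\mathcal A)}+\frac n2\sup_{S\in\mathcal A}\sum_{i\notin S}\theta_i^2+Cn^{1/\beta}. \tag{6.2}$$

(i) Put $r_n=(L_n/n)^\alpha$ and $k=\lfloor(n/L_n)^{1/\beta}\rfloor$. On $E_q(B)$ we have $\sum_{i>k}\theta_i^2\le Br_n$. Both $kL_n$ and $n^{1/\beta}$ are at most $nr_n$. So (6.2), with $\mathcal A=\{\{1,\dots,k\}\subset S\}$, gives $F_n(\theta)\le Cnr_n$. By Lemma 6.1 with $g=0$,
$$\sum_{i\le k}\theta_i^2E_\theta(1-W_i)\le\frac4n\{F_n(\theta)+k\}\le Cr_n .$$
Now (5.5) gives $R_n\le Cr_n$.

(ii) Suppose the price is at most $L$. Let $\theta=k^{-q}e_k\in E_q(1)$ and $n=\lceil Dk^\beta L_k\rceil$. The condition on $L$ implies that $L_k$ grows at most like a power of $\log k$. For large $k$ we therefore have $n\le k^{\beta+2}$, and hence $L_n\le C_0L_k$ with $C_0$ free of $D$. So we can fix $D$ such that, for all large $k$,
$$R(\hat\theta,\theta)^{1/2}+n^{-1/2}\le k^{-q}/2.$$
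Since $|\hat\theta_k|\le W_kk^{-q}+n^{-1/2}|z_k|$, this forces $E_\theta W_k\ge1/2$. In particular $p=P(K\ge k)>0$.

Apply Lemma 6.1 with an empty sum and $g=\log(1/p)\,1\{\vartheta_k\ne0\}$, for which $\int e^gd\Pi\le2$. Then use (6.2) with $\mathcal A$ the sure event. This gives
$$\tfrac12\log(1/p)\le F_n(\theta)+\log2\le\tfrac12nk^{-2q}+Cn^{1/\beta}\le CkL_k .$$
This is (6.1) for large $k$. Increasing $A$ covers the remaining $k$. □

Part (i) is a prior mass argument in the tradition of Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001). Part (ii) shows that only the tail sums of the weights matter. For example, the weights $2^{-j}$ may be placed on an arbitrarily sparse sequence $k_1<k_2<\cdots$. For Poisson weights, (6.1) holds with $L_k$ of order $\log k$ and fails if $L_k=o(\log k)$.

A compound prior ties all the coordinates together through $K$. The last theorem shows how far this dependence can be reduced.

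**Theorem 6.2.** *Partition the positive integers into consecutive finite blocks of nondecreasing length, and let $d_i$ be the length of the block containing $i$. There is a prior supported on $E_q$, with independent blocks, that attains the minimax rate if and only if*
$$\liminf_{i\to\infty}\frac{d_i}{\log\log i}>0. \tag{6.3}$$
*If (6.3) fails, every prior supported on $E_q$ with independent blocks has $\limsup n^\alpha R_n=\infty$ for every $B>0$.*

**Proof.** Assume (6.3). Attach independent uniform variables $U_J$ on $(0,1)$ to the blocks $J$. In (5.4), let $i\in J$ belong to $S$ when $U_J\le w_i$, with $w_i$ from (5.7). The blocks are independent and $E\|\vartheta\|_q^2=\sum w_i/i<\infty$. Since $w_i$ decreases and $\log(1/w_i)\le Cd_i$,
$$P(\{1,\dots,k\}\subset S)=w_k\prod_{J:\max J<k}w_{\max J}\ge w_ke^{-Ck}\ge e^{-Ak}.$$
Theorem 6.1(i) applies with $L\equiv1$.

Now suppose (6.3) fails, and let $\Pi$ be supported on $E_q$ with independent blocks $\vartheta_J$. By the three-series theorem, the numbers
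$$s_N=\sum_{J\subset(N,2N]}E\min(1,\|\vartheta_J\|_q^2)$$
are summable. Take $i\to\infty$ with $d_i=o(\log\log i)$, and let $N$ minimize $s_N$ over the powers of two in $[\sqrt i,i/2]$. Along this sequence,
$$s_N=o(1/\log N),\qquad d:=d_{2N}=o(\log\log N).$$

Fix $\lambda\ge1$ and let $n=\lceil\lambda^2(2N)^\beta/B\rceil$. Let $\theta$ have coordinates $\lambda/\sqrt n$ on $(N,2N]$ and zero elsewhere. Then $\theta\in E_q(B)$. For large $N$, the numbers $v_J=E\min(1,n\|\vartheta_J\|^2)$ satisfy
$$\sum_{J\subset(N,2N]}v_J\le nN^{-2q}s_N=o(N/\log N).$$
Hence the blocks $J\subset(N,2N]$ with $v_J\le(\log N)^{-1/2}$ cover $(1-o(1))N$ indices.

For each such block, Markov's inequality shows that $n\|y_J\|^2\le2d(1+\lambda^2)$ with probability at least $1/2$. On that event Lemma A4 gives $n\|\hat\theta_J\|^2\le(\log N)^{-1/2+o(1)}\le1/4$, and so $n\|\hat\theta_J-\theta_J\|^2\ge\lambda^2|J|/4$. Therefore
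$$n^\alpha R_n\ge(1-o(1))\frac{N\lambda^2}{8n^{1/\beta}}\longrightarrow\frac{B^{1/\beta}\lambda^{2\alpha}}{16}.$$
Since $\lambda$ is arbitrary, the proof is complete. □

## APPENDIX

Lemma A1 is used in Section 4, and the other lemmas in Sections 5 and 6. The first proof is a volume argument of the kind used to find light-tailed directions of convex bodies; compare Klartag (2008).

**Lemma A1.** *Let $X$ be a log-concave vector in $\mathbb R^N$ with $E\|X\|^2\le\sigma^2$, where $\sigma>0$. There is a unit vector $u$ such that $\log Ee^{t\langle u,X\rangle}\le9\sigma t$ for $0\le t\le N/(13\sigma)$.*

**Proof.** Let $X'=X+\sigma N^{-1/2}Z$, with $Z$ an independent standard normal vector. Its density is $e^{-V}$, with $V$ smooth and convex. By Jensen's inequality,
$$e^{-V(0)}\ge\{N/(2\pi e\sigma^2)\}^{N/2}.$$
The cube $[-9\sigma/\sqrt N,9\sigma/\sqrt N]^N$ contains a point $x$ with $e^{-V(x)}\le\{\sqrt N/(18\sigma)\}^N$. Since $18>4\sqrt{2\pi e}$,
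$$\|x\|\le9\sigma,\qquad V(x)-V(0)\ge N\log4 .$$
Write $\nabla V(x)=2t_0u$ with $\|u\|=1$ and $t_0\ge0$. Convexity gives $2t_0\langle u,x\rangle\ge N\log4$, so $t_0\ge N/(13\sigma)$.

Convexity also gives, for all $y$,
$$t_0\langle u,y-x\rangle\le\tfrac12\{V(y)-V(x)\},\qquad-\tfrac12V(y)\le\tfrac12V(0)-V(y/2).$$
Hence
$$Ee^{t_0\langle u,X'-x\rangle}\le e^{\{V(0)-V(x)\}/2}\int e^{-V(y/2)}dy\le2^{-N}2^N=1 .$$
So $\log Ee^{t_0\langle u,X\rangle}\le\log Ee^{t_0\langle u,X'\rangle}\le9\sigma t_0$. Smaller $t$ are covered by the convexity of the logarithmic moment generating function. □

**Lemma A2.** *Let $\Pi$ be an independent prior supported on $E_q$. There are $\theta^*\in E_q$ and numbers $s_N\ge0$ with $\sum_Ns_N<\infty$ such that, for each $N$,*
$$E\min\{1,N^\beta\langle\vartheta-\theta^*,u_j\rangle^2\}\le s_N$$
*for all but at most $2N$ indices $j$. If $\Pi\in\mathcal I$, one may take $\theta^*=0$.*

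**Proof.** Let $\gamma_j=\|u_j\|_q^2\in[1,\infty]$, with the convention $\infty\cdot0=0$. We first find $\theta^*$ with
$$\sum_jE\min\{1,\gamma_j\langle\vartheta-\theta^*,u_j\rangle^2\}<\infty. \tag{A.1}$$
For the standard basis, this holds with $\theta^*=0$ by the three-series theorem.

In general, let $\vartheta'$ be an independent copy of $\vartheta$, let $\eta_j=\langle\vartheta-\vartheta',u_j\rangle$, and let $\epsilon_j$ be independent random signs. Then $X=\sum\epsilon_j\eta_ju_j$ has the law of $\vartheta-\vartheta'$, so it lies in $E_q$ almost surely.

Condition on $(\eta_j)$ and put $Q_k=\sum_{i\le k}i^{2q}X_i^2$. The Rademacher sums $X_i$ satisfy $E_\epsilon X_i^4\le3(E_\epsilon X_i^2)^2$, so $E_\epsilon Q_k^2\le3(E_\epsilon Q_k)^2$. The Paley–Zygmund inequality gives $P_\epsilon(Q_k\ge E_\epsilon Q_k/2)\ge1/12$. Since $Q_k\le\|X\|_q^2<\infty$, it follows that
$$\sum_j\gamma_j\eta_j^2=\lim_kE_\epsilon Q_k<\infty\quad\text{almost surely}.$$
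By Fubini's theorem and the three-series theorem, almost every value $\theta^*$ of $\vartheta'$ satisfies (A.1). If the $\xi_j$ have median zero, then $P(|\xi_j|>t)\le2P(|\eta_j|>t)$ for $t\ge0$. As $\sum E\min(1,\gamma_j\eta_j^2)<\infty$, (A.1) then holds with $\theta^*=0$.

Next, let $\mathcal J$ be any set of $k$ indices. The numbers $\sum_{j\in\mathcal J}\langle u_j,e_i\rangle^2$ lie in $[0,1]$ and sum over $i$ to $k$. Hence
$$\sum_{j\in\mathcal J}\gamma_j\ge\sum_{i\le k}i^{2q}\ge k^\beta/\beta.$$
So the finite $\gamma_j$ can be listed in nondecreasing order, and the $k$th is at least $k^{2q}/\beta$. Let $\zeta_k$ be the corresponding coefficient of $\vartheta-\theta^*$, or zero if the list has ended. By (A.1), the coefficients with $\gamma_j=\infty$ are nonzero with summable probabilities; for the choices of $\theta^*$ above they vanish almost surely, because $\eta_j=0$ almost surely. Also by (A.1), $\sum_kE\min(1,k^{2q}\zeta_k^2)<\infty$.

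Define $s_N=N^{-1}\sum_{k>N}E\min(1,N^\beta\zeta_k^2)$. Then
$$\sum_Ns_N=\sum_kE\sum_{N<k}\min(N^{-1},N^{2q}\zeta_k^2)\le2\sum_kE\min(1,k^{2q}\zeta_k^2)<\infty .$$
At most $N$ of the indices $k>N$ have $E\min(1,N^\beta\zeta_k^2)>s_N$, and there are $N$ indices $k\le N$. □

The next proof adapts the iterative rounding argument of Beck and Fiala (1981).

**Lemma A3.** *Let $(u_j)$ be an orthonormal basis of $\ell_2$, let $\mathcal E$ be a set of at most $D$ indices, and let $M>0$. There is a vector $h$ with $\langle h,u_j\rangle=0$ for $j\in\mathcal E$, with $|\langle h,u_j\rangle|\le1$ for all $j$, and with*
$$\|h\|^2=M,\qquad\|h\|_q^2\le(M+D+3)^\beta/\beta .$$

**Proof.** Start from $h=0$. While $\|h\|^2<M$, let $\mathcal F=\{j:|\langle h,u_j\rangle|=1\}$, so that $|\mathcal F|\le\|h\|^2$. The span of the first $|\mathcal F|+|\mathcal E|+3$ standard basis vectors contains a vector $v\ne0$ that is orthogonal to $u_j$ for $j\in\mathcal F\cup\mathcal E$, and orthogonal to $h$ in both $\ell_2$ and $E_q$.

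Replace $h$ by $h+tv$, where $t\ge0$ is the largest value for which $\|h+tv\|^2\le M$ and all coefficients have modulus at most one. The coefficients of a vector tend to zero. So either the squared norm reaches $M$ or $\mathcal F$ gains an element, and the process stops after finitely many steps.

A step that raises $\|h\|^2$ from $s$ to $s+\Delta$ raises $\|h\|_q^2$ by $t^2\|v\|_q^2\le(s+D+3)^{2q}\Delta$. At the end, therefore,
$$\|h\|_q^2\le\int_0^M(s+D+3)^{2q}ds\le(M+D+3)^\beta/\beta.\qquad\square$$

**Lemma A4.** *Let $\mu$ be a random vector in $\mathbb R^d$ with $v=E\min(1,\|\mu\|^2)\le1/2$, and let $X\mid\mu\sim N(\mu,I)$. Then*
$$E(\|\mu\|^2\mid X=x)\le2v\,(3+2\|x\|^2)\,e^{(\|x\|+1)^2/2}.$$

**Proof.** We have
$$\|\mu\|^2\le\min(1,\|\mu\|^2)\,(1+2\|x\|^2+2\|\mu-x\|^2),$$
and $2s^2e^{-s^2/2}\le2$ for all $s$. Hence $E\{\|\mu\|^2e^{-\|\mu-x\|^2/2}\}\le v(3+2\|x\|^2)$. Since $P(\|\mu\|\le1)\ge1-v\ge1/2$, we also have $Ee^{-\|\mu-x\|^2/2}\ge\frac12e^{-(\|x\|+1)^2/2}$. Divide the first bound by the second. □
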